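# Exact Consistency–Robustness Trade-offs for Spatiotemporal Online Allocation with Deadline Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spatiotemporal online allocation with deadline constraints (SOAD), in which a workload must be completed on an $n$-point metric space while prices arrive online. Lechowicz et al. state that $(1+\varepsilon)$-consistency with untrusted advice can be combined with $O(\log n)\gamma^{(\varepsilon)}$-robustness, for an explicit function $\gamma^{(\varepsilon)}$. We remove the dependence on $n$ in two settings: a hard deadline with equal throughputs, and arbitrary throughputs when unfinished work is charged at the maximum price. As the workload spans more and more time slots, we determine the optimal robustness $\gamma^\star(\varepsilon)$ exactly. It is strictly below $\gamma^{(\varepsilon)}$ whenever movement is costly, and can be smaller by an unbounded factor. The remaining setting, a hard deadline with unequal throughputs, turns out to be polynomially harder than previously stated, and we give tight bounds for it. With price ratio $\theta$ and small switching costs, its optimal competitive ratio is $\Theta(\theta^{2/3})$.

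## 1 Introduction

We study SOAD, a problem introduced by Lechowicz, Christianson, Sun, Bashir, Hajiesmaili, Wierman and Shenoy [7] to model carbon-aware scheduling across data centers. In each time slot, a player sees a price at every point of a metric space, picks one point, and decides how fast to work there. Moving and changing speed both cost money. One unit of work is due by time $T$.

The main theorem of [7] (Theorem 4.3) concerns a player who also receives untrusted advice. It states that one can pay at most $1+\varepsilon$ times the cost of the advice and at most $O(\log n)\gamma^{(\varepsilon)}$ times the optimum. The logarithm comes from a tree embedding, and $\gamma^{(\varepsilon)}$ is presented as a lower bound. This leads to our first question:

> *What is the **exact** trade-off between consistency and robustness on general metrics, and does it have to degrade with the number of points?*

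The analysis in [7] tracks progress in expectation and charges the maximum price for whatever remains near the deadline. When points work at different speeds, however, a player who falls behind may be locked out of a cheap but slow point. We therefore also ask:

> *What can be achieved when throughputs differ and the deadline must be met **on every run**?*

### 1.1 Related work

SOAD combines metrical task systems [3] with online search and one-way trading [5, 11]. Earlier combinations of switching costs and deadlines treat one dimension [9] or weighted $\ell_1$ norms and stars [8]. Later work adds storage and multiple demands [10], uncertain horizons [15], or spot availability [1], but not a general metric. We know of no published improvement on the bounds of [7].

Consistency and robustness originate in [12, 13]. Optimal trade-offs are known for one-way trading with a predicted price [14], and asymptotically optimal ones for metrical task systems [4].

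Apart from [7], the closest work is [8]. The equations defining our constants $\eta^\star$ and $\gamma^\star$ appear there for weighted $\ell_1$ norms, with $2\beta$ in place of our $D+2\tau$. We show that they also govern randomized algorithms on arbitrary metrics, where the player occupies one point at a time. Our algorithm and analysis differ from the pseudo-cost minimization of [7, 8].

We borrow several tools:

- random reservation prices from [5];
- descending-price adversaries from [5, 11], with the shrinking set of cheap points used in [7];
- randomized switching between strategies, in the spirit of [2];
- the exponential stopping rule for ski rental [6];
- a threshold that changes exponentially with spending, as in online knapsack [16].

### 1.2 Contributions

Let $\theta$ be the ratio of the largest price to the smallest, and let $\bar c$ be the most work possible in one slot. The first two results hold in the two settings named in the abstract.

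**The exact trade-off (Section 3).** Our algorithm TAF is $(1+\varepsilon)$-consistent and $(\gamma^\star(\varepsilon)+o(1))$-robust as $\bar c\to0$, uniformly over metrics and horizons. No randomized algorithm does better. For some parameters $\gamma^\star(\varepsilon)=\Theta(\theta^{2/3})$ while $\gamma^{(\varepsilon)}=\Theta(\theta)$.

**Workloads of any length (Section 4).** For every $\bar c$, the factor $O(\log n)$ can be replaced by $61+28\ln^+(1/\varepsilon)$. Some dependence on $\varepsilon$ is necessary. The factor is $61$ if consistency is required only for optimal advice.

**Unequal throughputs with a hard deadline (Section 5).** For consistency $\alpha$ in an explicit range, the optimal robustness is $\Theta(\min\{\theta,\theta^2/\alpha^2\})$. In particular, the guarantees stated in [7] cannot hold in this setting.

## 2 Problem Formulation, Challenges, and Preliminaries

### 2.1 Spatiotemporal online allocation with deadline constraints

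**Problem statement.** The player knows a finite metric space $(X,d)$, a start point $s$, and a horizon $T$. We allow zero distances. Each point $u$ has a known throughput $c(u)\in(0,1]$ and switching coefficient $\beta(u)\ge0$. Put $\bar c=\max_u c(u)$, and assume $T\bar c\ge1$.

In slot $t$ the player sees prices $p_t(u)$ per unit of work. It chooses a state $\mathbf x_t=(u_t,x_t)\in X\times[0,1]$ and completes $w_t=c(u_t)x_t$ work. Changing state incurs the overhead

$$g\big((u,x),(v,x')\big)=\begin{cases}\beta(u)|x-x'| & u=v,\\ d(u,v)+\beta(u)x+\beta(v)x' & u\ne v.\end{cases}$$

Set $\mathbf x_0=(s,0)$ and $\mathbf x_{T+1}=(u_T,0)$. Stopping when the work reaches 1 never increases cost, so all schedules have $\sum_t w_t\le1$. The cost of a schedule is

$$\sum_{t=1}^T p_t(u_t)w_t+\sum_{t=1}^{T+1}g(\mathbf x_{t-1},\mathbf x_t)+U\Big(1-\sum_{t=1}^T w_t\Big),$$

where $U$ is the maximum price. The first sum is the *service cost*.

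**Deadline constraint.** In the *hard* version, $\sum_t w_t=1$ must hold with probability one. This is the problem as formulated in [7]. In the *settlement* version, work may be left unfinished and paid for through the last term. This is how the analysis in [7] charges its mandatory allocation.

An instance is **regular** if it belongs to the settlement version, or to the hard version with all throughputs equal.

### 2.2 Background & assumptions

As in [7], there are known $L,U,D,\tau$ with

$$0<L\le p_t(u)\le U,\qquad \beta(u)\le\tau c(u),\qquad d(u,v)\le D\min\{c(u),c(v)\}.$$

Write $\theta=U/L$, $\kappa=D+2\tau$ and $V=U-\kappa$. We assume $\kappa<U-L$. Small $\bar c$ means that the workload spans many slots. It does not make movement negligible, since one move remains comparable in cost to one slot of service.

The advice is a schedule $(v_t,\hat x_t)$, valid for the version at hand and revealed together with $p_t$. Its work in slot $t$ is $a_t=c(v_t)\hat x_t$, and its cost is $\mathrm{ADV}$. Random advice is covered by conditioning, provided every realization is valid.

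Let $\mathrm{OPT}$ be the least cost of a valid schedule. An algorithm is **$\alpha$-consistent** if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{ADV}$ on all inputs, and **$\gamma$-robust** if $\mathbb E[\mathrm{ALG}]\le\gamma\,\mathrm{OPT}$ on all inputs. Inputs do not depend on the algorithm's coins.

### 2.3 Connections to existing models and challenges

The player cannot average the advice with a robust decision, since the two may be at different points. It can choose between them at random, but then its total work is random, and a surplus on one run does not repair a shortfall on another. Moreover, advice with low prices may still be expensive because it moves too much. We therefore randomize over entire strategies, and we fold the overhead of the advice into its prices.

### 2.4 Preliminaries of technical foundations

**Overheads.** The following facts are immediate from the assumptions.

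- **(O1)** $g$ satisfies the triangle inequality, and $g\le\kappa\bar c$.
- **(O2)** The $\beta$-terms of a schedule total at most $2\tau\sum_t w_t$.
- **(O3)** A player can *bail out* at additional cost at most $U+\kappa\le2U$. In the settlement version it switches off. In the hard version it finishes at a fastest point, provided enough slots remain. In particular, $L\le \mathrm{OPT}\le2U$.

**The threshold measure.** For $\gamma\in(U/V,\theta]$, let $\mu_\gamma$ have density $\gamma/(V-y)$ on $[L,U/\gamma]$. Define its mass $z$ and its *premium* $P$ by

$$z(\gamma)=\int d\mu_\gamma=\gamma\ln\frac{V-L}{V-U/\gamma},\qquad P(\gamma)=\int(y+\kappa-L)\,d\mu_\gamma(y).$$

Since $\int(V-y)\,d\mu_\gamma=U-\gamma L$, we have

$$P(\gamma)=(U-L)z(\gamma)-(U-\gamma L),\qquad (1-z(\gamma))U\le\gamma L. \tag{1}$$

Substituting $b=\gamma y$ shows that $z$ and $P$ are continuous and strictly decreasing. Both vanish at $\theta$, and $z\to\infty$ as $\gamma\downarrow U/V$.

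**Definition 2.1.** Let $\eta^\star$ solve $z(\eta^\star)=1$. For $\varepsilon\in(0,\eta^\star-1]$, let $\gamma^\star(\varepsilon)$ solve $P(\gamma)=\varepsilon L$. Explicitly,

$$\gamma=\varepsilon+\frac UL-\frac{\gamma(U-L)}{L}\ln\frac{U-L-D-2\tau}{U-U/\gamma-D-2\tau}.$$

By (1), $P(\eta^\star)=(\eta^\star-1)L$. Hence $1+\varepsilon\le\eta^\star\le\gamma^\star(\varepsilon)$ and $z(\gamma^\star(\varepsilon))\le1$. Also, $\eta^\star L=\int(y+\kappa)\,d\mu_{\eta^\star}$ lies between $L+\kappa$ and $U/\eta^\star+\kappa$, so

$$1+\kappa/L\le\eta^\star\le\sqrt\theta+\kappa/L. \tag{2}$$

In this notation, the function $\gamma^{(\varepsilon)}$ of [7] is the solution of

$$P(\gamma)+Dz(\gamma)=\varepsilon L. \tag{3}$$

Thus $\gamma^\star(\varepsilon)\le\gamma^{(\varepsilon)}$, strictly if $D>0$.

The constant $\eta$ of [7] solves $\eta\ln\frac{V-L}{U-D-U/\eta}=1$. So $\eta\le\eta^\star$, with equality when $\tau=0$, and our range of $\varepsilon$ contains the range $(0,\eta-1]$ used there.

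## 3 TAF: A Learning-Augmented Algorithm

This section presents TAF (threshold and filter) and a matching lower bound.

### 3.1 Algorithm description

Fix $\varepsilon\in(0,\eta^\star-1]$. Write $\alpha=1+\varepsilon$, $\gamma=\gamma^\star(\varepsilon)$, $\rho=\gamma/\alpha\ge1$, $\mu=\mu_\gamma$ and $z=z(\gamma)$.

We treat the overhead of the advice as a debt, which is repaid by raising its prices to at most $U$.

**Definition 3.1 (Effective prices).** Let $\hat g_t$ be the overhead of the advice in slot $t$. Starting from $Q_0=0$, set

$$r_t=\min\{Q_{t-1}+\hat g_t,\ a_t(U-p_t(v_t))\},\qquad Q_t=Q_{t-1}+\hat g_t-r_t,\qquad \pi_t=p_t(v_t)+r_t/a_t,$$

with $\pi_t=U$ if $a_t=0$.

Then $p_t(v_t)\le\pi_t\le U$, and $\pi_t=U$ whenever $Q_t>0$. Since $\sum r_t\le\sum\hat g_t$,

$$\sum_t a_t\pi_t+U\Big(1-\sum_t a_t\Big)\le\mathrm{ADV}. \tag{4}$$

**Algorithm 1 (TAF).** Before the first slot, choose one of two branches.

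- **Threshold, with probability $z$.** Draw $y$ from $\mu/z$. In slot $t$, every point with price at most $y$ is a candidate. If $\pi_t\le\rho y$, then $v_t$ is also added as a candidate with probability $\hat x_t$, independently. Work at full rate at a candidate of largest throughput, stopping when the total work reaches 1. If there is no candidate, idle in place.
- **Filter, with probability $1-z$.** Draw $\xi$ uniformly from $[0,2U\sqrt{\bar c}]$. In slot $t$, copy the advice if $Q_t\le\xi$. Otherwise idle in place.

In the hard version, pass the resulting schedule through the online conversion of Lemma A.3.

### 3.2 Main results

**Theorem 3.2.** *On every regular instance, for every $\varepsilon\in(0,\eta^\star-1]$,*

$$\mathbb E[\mathrm{TAF}]\le\min\{(1+\varepsilon)\mathrm{ADV},\ \gamma^\star(\varepsilon)\mathrm{OPT}\}+8U\sqrt{\bar c}.$$

*For $\varepsilon=\eta^\star-1$, TAF needs no advice and is $(1+5\bar c)\eta^\star$-competitive.*

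The additive term can be absorbed. If $\Delta=8\theta\sqrt{\bar c}<\varepsilon$, then TAF with parameter $\varepsilon-\Delta$ is $(1+\varepsilon)$-consistent and $(\gamma^\star(\varepsilon-\Delta)+\Delta)$-robust. This robustness tends to $\gamma^\star(\varepsilon)$ as $\bar c\to0$, whatever the metric and the horizon. The limit is the best possible.

**Theorem 3.3.** *Fix $L,U,D,\tau$, $\varepsilon\in(0,\eta^\star-1]$ and $\gamma<\gamma^\star(\varepsilon)$. For every sufficiently large integer $m$, there are a horizon and a uniform metric with all throughputs $1/m$ on which no randomized algorithm is both $(1+\varepsilon)$-consistent and $\gamma$-robust. This holds in both versions. In particular, no competitive ratio below $\eta^\star$ is achievable on all metrics.*

The lower bound $\gamma^{(\varepsilon)}$ in [7, Theorem 4.4] is argued on instances with small equal throughputs. Theorem 3.2 shows that it can be beaten there when $D>0$. The discrepancy is the term $Dz$ in (3), which pays for returning to the advice. A single return costs only $D\bar c$.

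The gap can be large. Take $\tau=0$, $D=L\theta^{2/3}$ and $\varepsilon=\eta^\star-1$, and let $\theta\to\infty$. By (2), $\gamma^\star(\varepsilon)=(1+o(1))\theta^{2/3}$. Since $P\ge Dz$, equation (3) gives $z(\gamma^{(\varepsilon)})\le\frac12+o(1)$. Then (1) gives $\gamma^{(\varepsilon)}\ge(\frac12-o(1))\theta$.

### 3.3 Proof overviews

Full proofs are in Appendix A.

**Proof sketch of Theorem 3.2.** We count savings relative to paying $U$ for the whole workload. A threshold $y$ saves $V-y$ per unit of work, even if it moves in every slot. The density of $\mu$ cancels this factor. Accepting advice at an effective price $p$ above the threshold reduces the savings, on average by

$$H(p)=\int_{y\ge p/\rho}(p-y)^+\,d\mu(y)$$

per unit. The filter saves $(1-z)(U-p)$ on the same unit. The central step shows that this covers the loss and leaves the amount needed for consistency.

**Lemma 3.4.** *For all $p\in[L,U]$, $\ H(p)+(\gamma L-\alpha p)^+\le(1-z)(U-p)$.*

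At $p=L$ the lemma holds with equality, and this equality is the equation defining $\gamma^\star$.

**Proof sketch of Theorem 3.3.** Prices descend on a randomly shrinking set of points while the advice waits. Robustness forces the player to buy during the descent, paying overhead $\kappa$ per unit. If the advice then finishes at price $L$, the player has overpaid by about $P(\gamma)$.

## 4 Generalization to Workloads of Any Length

The additive term in Theorem 3.2 is large when the workload fits in a few slots. A second algorithm removes the factor $\log n$ for every $\bar c$.

### 4.1 Algorithm description

We use two procedures.

**Follow$(\varepsilon)$.** Draw $\chi$ with distribution function $\Psi(x)=\varepsilon(e^{x/(2U)}-1)$ on $[0,2U\ln(1+1/\varepsilon)]$. Copy the advice. At the first slot where doing so would take the accumulated cost above $\chi$, bail out instead.

**Merge$(B')$.** This procedure takes an online stream of *proposals*, each consisting of a point and an amount of work.

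1. Cap the advice. From the first slot that would take its accumulated cost above $B'$, replace it by idling at its previous point.
2. In each slot, play the proposal if it does more work than the capped advice. Otherwise copy the capped advice.
3. Stop when the total work reaches 1.

**Algorithm 2.** Let $\gamma=\gamma^{(\varepsilon)}$ and $B=U/(14\gamma)$. If $B\le L$, run Follow$(\varepsilon)$. Otherwise, run Follow$(1)$ with probability $1-z(\gamma)$ and Merge$(UL/B)$ with probability $z(\gamma)$.

The proposal in each slot is to work at full rate at a fastest point among those with $p_t(u)\le B$ and $d(s,u)\le B$, if one exists. In the hard version, raise the rate at the point chosen by Merge whenever the deadline requires it.

### 4.2 Main results

**Theorem 4.1.** *On every regular instance, for every $\varepsilon\in(0,\eta^\star-1]$, Algorithm 2 is $(1+\varepsilon)$-consistent and $\big(61+28\ln^+(1/\varepsilon)\big)\gamma^{(\varepsilon)}$-robust. If consistency is required only when $\mathrm{ADV}=\mathrm{OPT}$, a variant is $61\gamma^{(\varepsilon)}$-robust.*

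The weaker notion of consistency is the one in the statement of [7, Lemma 4.5]. For the stronger notion, some dependence on $\varepsilon$ is unavoidable, even though $\gamma^{(\varepsilon)}\le\theta$.

**Proposition 4.2.** *Suppose $D,\tau>0$ and $\kappa<(U-L)/2$. For every $R$ there is an $\varepsilon>0$ such that no algorithm is $(1+\varepsilon)$-consistent and $R$-robust, even on two points of equal throughput.*

### 4.3 Proof overviews

Merge may pay for a round trip on every proposal, which costs $2D+2\tau$ per unit of work. This is the overhead that (3) allows. Restricting proposals to a ball around $s$ bounds the cost of the last, partly used trip.

For Proposition 4.2, the advice moves repeatedly, and each move might begin the unique best continuation. Appendix B gives both proofs.

## 5 Generalization to Unequal Throughputs

We now consider the hard version with arbitrary throughputs.

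### 5.1 Main results

**Theorem 5.1.** *Let $1\le\gamma\le\theta/32$. There is a family of hard instances with $O(\sqrt\gamma)$ points and slots, $\beta\equiv0$, and arbitrarily small distances, on which every $\gamma$-robust randomized algorithm has consistency at least $\theta/(1024\sqrt\gamma)$.*

**Theorem 5.2.** *Over all hard instances with parameters $L,U,D,\tau$:*

1. *The optimal competitive ratio is $\Theta(\theta^{2/3}+\kappa/L)$, for deterministic and randomized algorithms alike.*
2. *For $24(1+\kappa/L)\le\alpha\le\theta^{2/3}$, the optimal robustness of an $\alpha$-consistent randomized algorithm is $\Theta(\min\{\theta,\theta^2/\alpha^2\})$.*

On the instances of Theorem 5.1, the competitive ratio $O(\log n)\eta$ stated in [7, Theorem 3.2] would be $O(\sqrt\theta\log\theta)$. So would the robustness stated in [7, Theorem 4.3] at $\varepsilon=\eta-1$. Neither bound can therefore hold for the hard version in full generality. For the same reason, Sections 3 and 4 need a restriction such as regularity.

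### 5.2 Proof overviews

The lower bound offers a series of chances to gain a tiny amount of slack, each worth more than all earlier ones together. The optimum takes only the last one. A player who misses it must either pay for one very expensive slot or risk losing access to the only cheap point.

The upper bound feeds the following proposals into Merge.

**Lemma 5.3.** *Let $B\in(0,U]$ and $A=\sqrt{UB}$. There is a deterministic online stream of proposals, which stops once its total work is at least 1, such that all but at most one of its nonzero proposals are at full rate. If $\mathrm{OPT}\le B$, its work reaches 1 by slot $T$ and its service cost is at most $8A$.*

Appendix C contains the proofs.

## 6 Conclusion

On regular instances, robustness need not grow with the size of the metric, and for long workloads the optimal trade-off is exactly $\gamma^\star$. A hard deadline with unequal throughputs changes the exponent of $\theta$.

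Several questions remain. We have not determined the exact trade-off for fixed $\bar c$, or the right growth rate in Proposition 4.2. Theorem 3.3 uses very large metrics, so it leaves room for better bounds on small ones. Theorem 5.1 uses throughputs that are extremely close to one another, and well-separated throughputs may be easier.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.4

By (1) and $P(\gamma)=\varepsilon L$,

$$(1-z)(U-L)=(\gamma-\alpha)L. \tag{5}$$

**Case 1: $p\le\rho L$.** Here $H(p)\le z(p-L)$ and $\gamma L-\alpha p\ge0$. By (5), the left side of the lemma is at most

$$(1-z)(U-L)-(\alpha-z)(p-L)\le(1-z)(U-p).$$

**Case 2: $p>\rho L$.** The second term vanishes. Put $y_0=p/\rho>L$. If $y_0\ge U/\gamma$, then $H(p)=0$ and we are done. Otherwise, let $m=\mu([y_0,U/\gamma])$ and $q=(U-p)/(U-L)$. Since $\alpha p=\gamma y_0$,

$$U-\alpha p=\int_{y\ge y_0}(V-y)\,d\mu=m(U-L)-\int_{y\ge y_0}(y+\kappa-L)\,d\mu\ge m(U-L)-\varepsilon L.$$

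Adding $\varepsilon p$ and dividing by $U-L$ gives $q\ge m+\varepsilon(1-q)$. That is, $\alpha q\ge m+\varepsilon$. We also have $(y_0-L)m\le P(\gamma)=\varepsilon L$. Therefore

$$H(p)\le(\rho-1)y_0m\le(\rho-1)L(m+\varepsilon)\le(\rho-1)\alpha Lq=(\gamma-\alpha)Lq.$$

By (5), the last expression equals $(1-z)(U-p)$. ∎

### A.2 Proof of Theorem 3.2

We begin with the settlement version. The *savings* of a schedule are $U$ minus its cost. Let an optimal schedule do work $w_t^*$ at price $p_t^*$ in slot $t$. Define

$$F(y)=\sum_{t:\,p_t^*\le y}w_t^*,\qquad G(y)=\sum_{t:\,\pi_t\le\rho y}a_t.$$

Both are at most 1.

**Lemma A.1.** *Given $y$, the expected savings of the threshold branch are at least*

$$(V-y)\max\{F(y),G(y)\}-\sum_{t:\,\pi_t\le\rho y}a_t(\pi_t-y)^+-D\bar c-\tfrac12U\sqrt{\bar c}.$$

*Proof.* Let $Z$ be the total work of the branch. Let $I_t$ indicate that $\pi_t\le\rho y$ and the coin of slot $t$ succeeds.

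The branch pays a price above $y$ only at $v_t$, and only if $I_t=1$. Its service cost is therefore at most $yZ+\sum_t I_tc(v_t)(\pi_t-y)^+$.

Every move, except possibly the last, enters a point $u$ where the branch then does $c(u)$ work. Its movement cost is thus at most $D(Z+\bar c)$. Together with (O2), this gives

$$\text{savings}\ge(V-y)Z-\sum_t I_tc(v_t)(\pi_t-y)^+-D\bar c. \tag{6}$$

If $p_t^*\le y$, the point used by the optimum is a candidate. Hence $Z\ge F(y)$. Similarly, $Z\ge\min\{1,S\}$ for $S=\sum_t I_tc(v_t)$. The variable $S$ has mean $G(y)$ and variance at most $\sum_t\hat x_tc(v_t)^2\le\bar c$. So

$$\mathbb E Z\ge G(y)-\mathbb E(S-G(y))^+=G(y)-\tfrac12\mathbb E|S-G(y)|\ge G(y)-\tfrac12\sqrt{\bar c}.$$

Take expectations in (6) and use $0<V-y\le U$. ∎

**Lemma A.2.** *The expected savings of the filter branch are at least $\sum_t a_t(U-\pi_t)-4U\sqrt{\bar c}$.*

*Proof.* Let $W=2U\sqrt{\bar c}$ and $J_t=\mathbf 1[Q_t\le\xi]$, so $J_0=1$. Let $N$ count the slots with $J_t\ne J_{t-1}$. If $J_t=J_{t-1}$, the overhead in slot $t$ is $J_t\hat g_t$. Every other transition, including the final switch-off, costs at most $\kappa\bar c$. The savings are therefore at least

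$$\sum_t J_t\big[a_t(U-p_t(v_t))-\hat g_t\big]-\kappa\bar c(N+1).$$

By Definition 3.1, the bracket equals $a_t(U-\pi_t)-(Q_t-Q_{t-1})$. If $\pi_t<U$, then $Q_t=0$ and $J_t=1$. So $\sum_t J_ta_t(U-\pi_t)=\sum_t a_t(U-\pi_t)$. For either value of $J_t$,

$$J_t(Q_t-Q_{t-1})\le\min\{Q_t,\xi\}-\min\{Q_{t-1},\xi\},$$

so these terms sum to at most $\xi$.

The probability that $J$ changes from 0 to 1 in slot $t$ is at most $(Q_{t-1}-Q_t)^+/W\le r_t/W$. Since $\sum_t r_t\le U$, we get $\mathbb EN\le1+2U/W$. The expected loss is at most $W/2+\kappa\bar c(2+2U/W)\le4U\sqrt{\bar c}$. ∎

**Lemma A.3 (Deadline conversion).** *If all throughputs equal $c$, any online settlement schedule can be converted online into a hard schedule, at an expected additional cost of at most $4\kappa c$.*

*Proof.* Let $(u_t,x_t)$ be the schedule, and let $Z_t$ be its work through slot $t$. Let $t_0$ be the first slot with $Z_{t_0}+(T-t_0)c<1$. If there is none, the schedule already finishes.

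Copy the schedule before $t_0$. In slot $t_0$, go to $u_{t_0}$ and raise the rate so that exactly $(T-t_0)c$ work remains. This is possible by the minimality of $t_0$. Draw $\zeta$ uniformly from $[0,1]$. In each later slot, move to $u_t$ if $x_t>\zeta$, stay in place otherwise, and work at full rate.

The expected service cost in a slot $t>t_0$ is at most $cx_tp_t(u_t)+c(1-x_t)U$. Including slot $t_0$, the added work totals $1-Z_T$. So the settlement charge of the original schedule covers the added service cost.

Put $\mathbf b_t=(u_t,\mathbf 1[x_t>\zeta])$. The definition of $g$ gives $\mathbb E\,g(\mathbf b_{t-1},\mathbf b_t)=g(\mathbf x_{t-1},\mathbf x_t)$. From its first slot $t>t_0$ with $x_t>\zeta$, the new schedule visits a subsequence of the states $\mathbf b_t$. By the triangle inequality, the expected overhead of these transitions is at most the original overhead after $t_0$.

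At most four transitions remain: entering slot $t_0$, rising to full rate, joining the subsequence, and switching off. Each costs at most $\kappa c$. ∎

*Proof of Theorem 3.2.* Integrate Lemma A.1 against $\mu$, and add $1-z$ times Lemma A.2. Applying Lemma 3.4 to each $\pi_t$ gives

$$U-\mathbb E[\mathrm{TAF}]+4U\sqrt{\bar c}\ \ge\ \gamma\int_L^{U/\gamma}\max\{F,G\}\,dy+\sum_t a_t(\gamma L-\alpha\pi_t)^+. \tag{7}$$

For robustness, the right side of (7) is at least

$$\gamma\int_L^{U/\gamma}F\,dy=\sum_t w_t^*(U-\gamma p_t^*)^+\ge\sum_t w_t^*(U-\gamma p_t^*)+\Big(1-\sum_t w_t^*\Big)(U-\gamma U)\ge U-\gamma\,\mathrm{OPT}.$$

For consistency, note that $\gamma\int_L^{U/\gamma}G\,dy=\sum_t a_t(U-\max\{\gamma L,\alpha\pi_t\})^+$. Since $\gamma L\le U$, the right side of (7) is at least $\sum_t a_t(U-\alpha\pi_t)^+$. By (4) and the same estimate as above, this is at least $U-\alpha\,\mathrm{ADV}$.

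In the hard version, Lemma A.3 adds at most $4\kappa\bar c\le4U\sqrt{\bar c}$, and the optimum can only increase. This proves the first claim.

If $\varepsilon=\eta^\star-1$, then $z=\rho=1$, and the advice creates no new candidates. Inequality (6) gives savings of at least $(V-y)F(y)-D\bar c$ on every run. Integrating and applying Lemma A.3 gives $\mathbb E[\mathrm{TAF}]\le\eta^\star\mathrm{OPT}+5\kappa\bar c$. By (2), $\kappa\le\eta^\star L\le\eta^\star\mathrm{OPT}$. ∎

### A.3 Proof of Theorem 3.3

Increasing $\gamma$ if necessary, assume $U/V<\gamma<\gamma^\star(\varepsilon)$. Suppose an algorithm is $(1+\varepsilon)$-consistent and $\gamma$-robust. Constants in $O(\cdot)$ may depend on everything except $m$ and the algorithm.

**Instances.** Let $N=m^2$, $T=N+m$ and $X=\{s\}\cup[m^3]^N$. All distances between distinct points are $D/m$, all throughputs are $1/m$, and $\beta\equiv\tau/m$. Put $h=(U/\gamma-L)/m$ and $y_i=U/\gamma-ih$ for $i\in[m]$.

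Draw $\omega$ uniformly from $[m^3]^N$. A point is *marked* in slot $t\le N$ if its first $t$ coordinates agree with those of $\omega$. The point $s$ is never marked. Split the first $N$ slots into $m$ phases of $m$ slots each.

- In instance $I_\star$, marked points have price $y_i$ during phase $i$, and $s$ has price $L$ in the last $m$ slots. All other prices are $U$.
- Instance $I_j$ agrees with $I_\star$ through phase $j$. Afterwards all its prices are $U$.

In every instance, the advice stays at $s$ and works at full rate in the last $m$ slots only. Thus $\mathrm{ADV}(I_\star)=L+2\tau/m$. Working at $\omega$ throughout phase $j$ shows that $\mathrm{OPT}(I_j)\le y_j+\kappa/m$.

**Cheap work incurs overhead.** Run the algorithm with the same coins on all instances. On $I_\star$, its point $u_{t-1}$ is independent of the $t$-th coordinate of $\omega$. So with probability at least $1-N/m^3=1-1/m$, there is no $t\le N$ for which $u_{t-1}$ is marked in slot $t$.

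On this event, any slot in which the algorithm does work $w$ at a marked point begins a new visit to that point. The visit costs $D/m\ge Dw$ in movement, and at least $2\tau w$ for switching on and off. Off the event, we lose at most $\kappa$ in this count.

**Combining the constraints.** Let $W_i$ be the expected work at marked points in phase $i$, and let $S_j=\sum_{i\le j}W_i(V-y_i)$. The expected cost on $I_j$ is at least $U-S_j-\kappa/m$. Robustness therefore gives

$$S_j\ge\gamma jh-(\gamma+1)\kappa/m.$$

The expected cost on $I_\star$ is at least $L+\sum_i W_i(y_i+\kappa-L)-\kappa/m$. Put $\varphi_i=(y_i+\kappa-L)/(V-y_i)$ and $\varphi_{m+1}=0$. This sequence is nonincreasing and bounded independently of $m$. Consistency and summation by parts give

$$\varepsilon L+O(1/m)\ge\sum_{j=1}^m S_j(\varphi_j-\varphi_{j+1})\ge\gamma h\sum_{j=1}^m\varphi_j-O(1/m).$$

The Riemann sum on the right tends to $P(\gamma)>\varepsilon L$. This is a contradiction for large $m$.

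Finally, a $\gamma$-competitive algorithm with $\gamma<\eta^\star$ would be $\eta^\star$-consistent and $\gamma$-robust. This is excluded by the case $\varepsilon=\eta^\star-1$. ∎

## B Proofs for Section 4

### B.1 The two procedures

**Lemma B.1.** *In both versions and for arbitrary throughputs, Follow$(\varepsilon)$ is $(1+\varepsilon)$-consistent and costs at most $2U(1+\ln(1+1/\varepsilon))$.*

*Proof.* Bailing out is feasible because the player has so far copied a valid schedule. The cost is $\mathrm{ADV}$ if $\chi\ge\mathrm{ADV}$, and it is always at most $\chi+2U$. This gives the second claim.

On the support of $\chi$ we have $2U\Psi'=\varepsilon+\Psi$. So the expected cost is at most

$$\mathbb E\min\{\chi,\mathrm{ADV}\}+2U\Psi(\mathrm{ADV})=\int_0^{\mathrm{ADV}}(1-\Psi+2U\Psi')\,dx\le(1+\varepsilon)\mathrm{ADV}.\qquad∎$$

Let $\tilde v_t$ be the point of the capped advice. Its service and movement costs total at most $C:=\min\{\mathrm{ADV},B'\}$. Call a slot in which Merge plays the proposal an *excursion*. An excursion is *partial* if it is played below full rate.

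**Lemma B.2.** *At all times, Merge has either finished or done at least as much work as each of its two input streams. If it pays service cost $K$ on excursions, its service cost and overhead total at most*

$$K+C+2\tau+2D+2\sum_{t\text{ partial}}d(\tilde v_t,u_t).$$

*Proof.* The first claim holds slot by slot. For the second, use

$$d(u_{t-1},u_t)\le d(u_{t-1},\tilde v_{t-1})+d(\tilde v_{t-1},\tilde v_t)+d(\tilde v_t,u_t).$$

The movement cost is thus at most that of the capped advice plus $2\sum d(\tilde v_t,u_t)$ over excursions. A full-rate excursion has $d(\tilde v_t,u_t)\le Dw_t$, so such excursions contribute at most $2D$. Adding the service costs and (O2) gives the bound. ∎

### B.2 Proof of Theorem 4.1

Write $\gamma=\gamma^{(\varepsilon)}$, $z=z(\gamma)$ and $\alpha=1+\varepsilon$. Since $\gamma\ge\eta^\star$, we have $z\le1$ and $\alpha\le\gamma$.

**Case 1: $B\le L$.** Then $\theta\le14\gamma$. By Lemma B.1, the algorithm is $\alpha$-consistent with robustness at most

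$$28(1+\ln(1+1/\varepsilon))\gamma\le(61+28\ln^+(1/\varepsilon))\gamma.$$

For the weaker notion of consistency, fix $\chi=2U$. By (O3), optimal advice is then copied exactly. The cost is always at most $4U\le56\gamma L$.

**Case 2: $B>L$.** Let $Z$ be the total work of Merge before any rates are raised. Here $K\le B$. There is at most one partial excursion, and it has $d(\tilde v_t,u_t)\le d(\tilde v_t,s)+d(s,u_t)\le C+B$. By Lemma B.2,

$$\mathrm{Merge}\le2D+2\tau+3B+3C+U(1-Z). \tag{8}$$

This also holds in the hard version with equal throughputs. Raising rates changes no location, adds $1-Z$ work at price at most $U$, and preserves the bound $2\tau$ from (O2).

We bound $1-Z$ in two ways.

- We have $1-Z\le\mathrm{OPT}/B$. This is trivial if $\mathrm{OPT}\ge B$. Otherwise the optimum stays within distance $B$ of $s$ and does at least $1-\mathrm{OPT}/B$ work at prices at most $B$. The proposals match this work slot by slot.
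- We have $U(1-Z)\le(B/L)\mathrm{ADV}$. This is trivial if $\mathrm{ADV}>UL/B$. Otherwise the advice is never capped, and $U(1-Z)$ is at most its settlement charge.

Since $\mathrm{ADV},\mathrm{OPT}\ge L$, inequality (8) yields

$$\mathrm{Merge}\le2D+2\tau+\frac{7B}{L}\mathrm{ADV},\qquad \mathrm{Merge}\le2D+2\tau+3B+\frac{4U}{B}\mathrm{OPT}.$$

Put $Y=U/\gamma=14B$. The density of $\mu_\gamma$ is at least $1/Y$. So (3) gives

$$\alpha L=L+(2D+2\tau)z+\int(y-L)\,d\mu_\gamma\ge L+(2D+2\tau)z+\frac{(Y-L)^2}{2Y}\ge(2D+2\tau)z+7B.$$

Follow$(1)$ costs at most $2\,\mathrm{ADV}\le(7B/L)\mathrm{ADV}$ in expectation. The expected cost of Algorithm 2 is therefore at most

$$(2D+2\tau)z+(7B/L)\mathrm{ADV}\le\alpha\,\mathrm{ADV}.$$

Follow$(1)$ also costs at most $4U$. Using (1), the expected cost of Algorithm 2 is at most

$$(2D+2\tau)z+3B+56\gamma\,\mathrm{OPT}+4(1-z)U\le\alpha L+56\gamma\,\mathrm{OPT}+4\gamma L\le61\gamma\,\mathrm{OPT}.\qquad∎$$

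### B.3 Proof of Proposition 4.2

Take two points at distance $D$, with $c\equiv1$ and $\beta\equiv\tau$. Choose an integer $N>2UR/D$, and let $T=2N$.

In instance $I_j$, for $j\in[N]$, the advice changes point in each of slots $1,\dots,j$ and then stays in place. It always works at rate $1/T$. Its point has price $L$, and the other point has price $U$.

We claim that a 1-consistent algorithm almost surely copies the advice on $I_N$ through slot $N$. Suppose it does so before slot $j$, and consider $I_j$. There remain $\ell=T-j+1$ slots and $r=\ell/T\ge\frac12$ work. Set aside the cost of switching off the old rate, which every continuation pays.

The advice pays a further $D+rL+2\tau/T$. A continuation that never visits $v_j$ pays at least $rU$, which is larger because $\kappa<(U-L)/2$. A continuation that visits $v_j$ and does work $w\le r$ there reaches a rate of at least $w/\ell$. It pays at least

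$$D+wL+2\tau w/\ell+(r-w)U.$$

This expression is strictly decreasing in $w$. So the advice is the unique cheapest continuation, and the algorithm almost surely copies it in slot $j$. Since $I_j$ and $I_N$ agree through slot $j$, the claim follows by induction.

A 1-consistent algorithm therefore pays at least $ND>R\cdot\mathrm{OPT}$ on $I_N$.

On this finite family, a deterministic algorithm is a tuple of schedules that agree on common input prefixes. These tuples form a compact set on which costs are continuous. Suppose that $R$-robust, $(1+\varepsilon)$-consistent algorithms existed for every $\varepsilon>0$. A weak limit of their distributions as $\varepsilon\to0$ would be $R$-robust and 1-consistent, a contradiction. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $m=\lceil\sqrt\gamma\,\rceil$ and $T=2m+2\le6\sqrt\gamma$. Put $\sigma=1/(2T)$ and $\bar c=(1+\sigma)/T$.

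Call $\bar c-w_t$ the *deficit* of slot $t$. Deficits are nonnegative, and those of a valid schedule sum to $\sigma$. In particular, every slot does at least $\bar c-\sigma\ge1/(2T)$ work.

**The space.** For $j\in[m]$, put $\delta_j=\sigma(2T)^{j-m-1}$ and $\Delta_j=\sum_{i\le j}\delta_i$. Then $\Delta_m<\sigma$ and $\Delta_{j-1}<\delta_j/T$.

The start point $s$ has throughput $\bar c$. For each $j$ there are points $b_j,b_j',b_j''$ with respective throughputs

$$\bar c-\delta_j,\qquad \bar c-(\sigma-\Delta_j),\qquad \bar c-\delta_j/T.$$

Take $\beta\equiv0$ and any distances of at most $L/T$. Let $p^\circ=UT/(64\gamma)$, which lies in $[L,U]$.

**Instances.** For each $j\in[m]$, define $I_j^+$ and $I_j^-$ as follows. Unlisted prices are $U$.

- In slot $i\le j$, the point $b_i$ has price $L$ and $s$ has price $p^\circ$.
- In slot $j+1$, the point $b_j'$ has price $L$.
- In later slots, $s$ has price $L$ in $I_j^+$, and $b_j''$ has price $L$ in $I_j^-$.

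In both instances, the advice works at full rate at $b_1,\dots,b_j,b_j',s,\dots,s$. Its deficits sum to $\sigma$, and $\mathrm{ADV}(I_j^+)\le2L$.

On $I_j^-$, use $s$ in slot $j$ and the point of price $L$ in every other slot. At full rate the deficits sum to at most $\sigma$, so the workload is completed. Hence $\mathrm{OPT}(I_j^-)\le2L+p^\circ\bar c\le2L+U/(32\gamma)$, and

$$\gamma\,\mathrm{OPT}(I_j^-)<U/8.$$

**What robustness forces.** Suppose the algorithm is at $b_j$ in slot $j$ and at $b_j'$ in slot $j+1$. Its later deficits then sum to at most $\Delta_{j-1}<\delta_j/T$, so it can never use $b_j''$. On $I_j^-$ it pays price $U$ in at least $T/2$ slots, which costs at least $U/4$. By robustness, this event has probability at most $\frac12$.

Let $q_j$ be the probability of not being at $b_j$ in slot $j$. It is the same on all $I_k^\pm$ with $k\ge j$. Let $q_j'$ be the probability of not being at $b_j'$ in slot $j+1$, which is the same on $I_j^+$ and $I_j^-$. We have shown that $q_j+q_j'\ge\frac12$.

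**The cost to consistency.** If some $q_j'\ge\frac14$, the expected cost on $I_j^+$ is at least $U/(8T)\ge U/(48\sqrt\gamma)$.

Otherwise every $q_j\ge\frac14$, and the expected cost on $I_m^+$ is at least $mp^\circ/(8T)\ge U/(512\sqrt\gamma)$.

In both cases, dividing by $2L$ proves the theorem. ∎

### C.2 Proof of Lemma 5.3

Let $\delta=\sqrt{B/U}$, so that $A=\delta U=B/\delta$. For the analysis, assume $\mathrm{OPT}\le B$. Let $Z_t$ and $Z_t^*$ be the work of the proposals and of the optimum through slot $t$.

**Case 1: $\bar c\ge2\delta$.** Let $m_t$ be the largest throughput of a point with price at most $A$, or 0 if there is none. Propose that point at full rate, with one exception. In the first slot with $m_t<\delta$, propose $2\delta$ work at a fastest point of $X$.

The total proposed work is at most 2. So the service cost is at most $2A+2\delta U=4A$.

The optimum does at most $\delta$ work in total at prices above $A$. Suppose $Z_T<1$. If the exception never occurs, then $m_t\ge\delta$ for all $t$. Hence $w_t^*\le m_t$ for all $t$, and $Z_T\ge1$. If it occurs, then $Z_T\ge\sum_t m_t+\delta\ge Z_T^*=1$. Both cases are contradictions.

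**Case 2: $\bar c<2\delta$.** Let $\sigma=\min\{1,T\bar c-1\}$. If $\sigma=0$, every valid schedule works at full rate at fastest points. Proposing the cheapest fastest point then has service cost at most $B\le A$.

Otherwise, put $\lambda_1=\sigma/(4U)$. In slot $t$, propose a point $u_t$ and work $w_t$ that maximize $w_t-\lambda_tk_t$, where $k_t=p_t(u_t)w_t$. By linearity, we may choose a maximizer that is idle or at full rate. Then update

$$\lambda_{t+1}=\lambda_t\big(1+k_t/(2B)\big).$$

Let $k_t^*$ be the service cost of the optimum in slot $t$. Comparing with the optimum in each slot gives, as long as the stream runs,

$$Z_t-Z_t^*\ge\sum_{i\le t}\lambda_i(k_i-k_i^*)\ge2B(\lambda_{t+1}-\lambda_1)-B\lambda_{t+1}=B(\lambda_{t+1}-2\lambda_1). \tag{9}$$

*The work reaches 1.* Suppose $Z_T<1$. By (9), $\lambda_t<2\lambda_1$ for all $t$. Comparing with a fastest point gives $w_t\ge\bar c(1-\lambda_tU)\ge\bar c(1-\sigma/2)$. Then $Z_T\ge(1+\sigma)(1-\sigma/2)\ge1$, a contradiction.

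*The cost is at most $8A$.* Let $t\ge0$ be the last index with $Z_t<1$, and put $r=1/\delta\ge1$. Since $Z_t\le t\bar c$ and $Z_t^*\ge1-(T-t)\bar c$, we have $Z_t-Z_t^*\le\sigma$. By (9),

$$\prod_{i\le t}\Big(1+\frac{k_i}{2B}\Big)=\frac{\lambda_{t+1}}{\lambda_1}\le2+\frac{4U}{B}\le6r^2\le(1+r)^3.$$

Each $k_i$ is at most $U\bar c\le2A$, so $k_i/(2B)\le r$. On $[0,r]$, concavity gives $\ln(1+x)\ge(x/r)\ln(1+r)$. Taking logarithms yields $\sum_{i\le t}k_i\le6Br=6A$. The last proposal adds at most $2A$. ∎

### C.3 Proof of Theorem 5.2

**Upper bounds.** Run Merge$(B')$ with the stream of Lemma 5.3. End the stream if its next proposal would take its service cost above $8A$. If the action of Merge in slot $t$ would leave more than $(T-t)\bar c$ work, bail out instead. The resulting schedule always meets the deadline.

If $\mathrm{ADV}\le B'$ or $\mathrm{OPT}\le B$, one of the two input streams completes the workload by slot $T$. By Lemma B.2, the algorithm then never bails out. There are at most two partial excursions, each of length at most $D$. Hence

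$$\mathrm{ALG}\le8A+6\kappa+\min\{\mathrm{ADV},B'\}+2U\cdot\mathbf 1[\mathrm{ADV}>B'\text{ and }\mathrm{OPT}>B]. \tag{10}$$

For part 1, let the capped advice idle at $s$, so that $B'=0$, and take $B=U^{1/3}L^{2/3}$. Then (10) gives a deterministic competitive ratio of at most $10\theta^{2/3}+6\kappa/L$.

For part 2, take $A=\alpha L/32$, $B=A^2/U$ and $B'=8U/\alpha$. Then $8A+6\kappa\le\alpha L/2$. By (10), the consistency is at most $\alpha/2+1+\alpha/4\le\alpha$. Since $\alpha\le\theta^{2/3}$, the robustness is at most

$$\frac\alpha2+\frac{8\theta}{\alpha}+\frac{2048\,\theta^2}{\alpha^2}=O\Big(\frac{\theta^2}{\alpha^2}\Big).$$

Alternatively, Follow$(1)$ is 2-consistent and $4\theta$-robust by Lemma B.1. The better of the two algorithms gives the upper bound.

**Lower bounds.** By Theorem 5.1, an $\alpha$-consistent, $\gamma$-robust algorithm satisfies

$$\gamma\ge\min\Big\{\frac{\theta}{32},\ \Big(\frac{\theta}{1024\alpha}\Big)^2\Big\}.$$

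This completes part 2. A $\gamma$-competitive algorithm is also $\gamma$-consistent, so $\gamma=\Omega(\theta^{2/3})$. Theorem 3.3 and (2) give $\gamma\ge\kappa/L$ as well, which completes part 1. ∎
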